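\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\rel}{\trianglelefteq}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}

\title{Lower Bounds on the Size of QCQPs\\ That Realize an SDP Value Function}
\author{Claude}
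\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper asks how many variables a quadratically constrained quadratic program (QCQP) with $m$ constraints needs in order to have the same optimal value as a given semidefinite program (SDP) with $m$ constraints at every right-hand side. The SDP is assumed to be strictly dual feasible. If it has order $n$ and needs optimal solutions of rank up to $r$, then the triangular Burer--Monteiro factorization gives such a QCQP with $nr-r(r-1)/2$ variables. For generic data with $2\le m<n(n+1)/2$, we prove that this number is the minimum over all QCQPs if $m>(r-1)(5r-2)/2$, and is within a factor $5/2$ of the minimum otherwise. The lower bound extends to separable problems. We also give an explicit separable family showing that the worst case is $\Theta(n\sqrt m)$ variables in the same range of $m$. These bounds limit the horizontal connection framework of Kojima, Kim, and Arima, whatever classes of sub-QCQPs on the same $m$ constraints are added to it.
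\end{abstract}

\section{Introduction}

A quadratically constrained quadratic program (QCQP) is hard to solve in general, and its semidefinite programming relaxation (SDPR) is the standard source of lower bounds for it. The SDPR is called exact if the two optimal values agree. For some classes, exactness does not depend on the right-hand side of the constraints:
\begin{description}
\item[(a)] convex QCQPs \cite{BN},
\item[(b)] QCQPs satisfying sign-pattern conditions \cite{KK,SL},
\item[(c)] homogeneous QCQPs with at most two constraints \cite[Section 4.3]{KKA}.
\end{description}
Following Kojima, Kim, and Arima \cite{KKA}, we call a QCQP \emph{eligible} if its SDPR is exact at every right-hand side where the SDPR has a finite value. They studied the \emph{horizontal connection} of sub-QCQPs in disjoint variables, obtained by adding up their objective functions and, for each $k$, their $k$th constraint functions. They proved that a horizontal connection of eligible sub-QCQPs has an exact SDPR whenever that SDPR is solvable, and later extended this to overlapping variables \cite{KKA2}.

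Each new eligible class enlarges what this construction can build. We prove a limit that holds for all eligible classes at once, including those not yet found. We fix the optimal value as a function of the right-hand side, and bound from below the number of variables of any QCQP with that value function.

More precisely, consider the separable homogeneous QCQP of \cite{HP} and \cite[Section 4.3]{KKA}, and its SDPR:
\begin{align}
\zeta(\delta)&=\inf\Bigl\{\sum_{q=1}^{\hat q}(v^q)^TC^q_0v^q:\ v^q\in\R^{n_q},\ \sum_{q=1}^{\hat q}(v^q)^TC^q_kv^q\rel_k\delta_k\ (1\le k\le m)\Bigr\},\label{eq:QCQP}\\
\eta(\delta)&=\inf\Bigl\{\sum_{q=1}^{\hat q}\ip{C^q_0}{V^q}:\ V^q\in\Sy^{n_q}_+,\ \sum_{q=1}^{\hat q}\ip{C^q_k}{V^q}\rel_k\delta_k\ (1\le k\le m)\Bigr\}.\label{eq:SDPR}
\end{align}
Here $\Sy^n$ is the space of real symmetric matrices of order $n$, $\Sy^n_+$ is its positive semidefinite cone, $C_k^q\in\Sy^{n_q}$, and each $\rel_k$ is one of $\le$, $=$, $\ge$. A \emph{realization} of $\eta$ is a QCQP, given by arbitrary polynomials $g_0,\dots,g_m$ of degree at most two, such that
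\begin{equation}\label{eq:real}
\inf\{g_0(x):\ x\in\R^N,\ g_k(x)\rel_k\delta_k\ (1\le k\le m)\}=\eta(\delta)\quad\text{for every }\delta\in\R^m,
\end{equation}
where $\inf\emptyset=+\infty$. Let $\nu$ be the smallest possible $N$. A realization need not be homogeneous or separable, and $x$ need not encode the matrices $V^q$.

For $\lambda=(\lambda_0,\dots,\lambda_m)$, put $C^q(\lambda)=\sum_{k=0}^m\lambda_kC^q_k$, and let
\[
\Lambda=\{\lambda\in\R^{m+1}:\ \lambda_0>0,\ \ \lambda_k\ge0\text{ if $\rel_k$ is $\le$},\ \ \lambda_k\le0\text{ if $\rel_k$ is $\ge$}\}.
\]
We call $\lambda\in\Lambda$ \emph{dual feasible} if $C^q(\lambda)\succeq O$ for all $q$. Throughout, we assume strict dual feasibility:
\begin{description}
\item[(S)] some $\bar\lambda\in\Lambda$ satisfies $C^q(\bar\lambda)\succ O$ for all $q$.
\end{description}
Under (S), the realizations are exactly the eligible QCQPs whose SDPR has the value function $\eta$ (Remark~\ref{rem:eligible}).

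A vector $\rho=(\rho_1,\dots,\rho_{\hat q})$ of nonnegative integers is a \emph{profile} if some dual feasible $\lambda$ has $\dim\ker C^q(\lambda)\ge\rho_q$ for all $q$. Let $r_q$ be the largest $q$th entry of a profile. For generic data, $r_q$ is the least bound on $\rank V^q$ that can be imposed in \eqref{eq:SDPR} without changing $\eta$ (Remark~\ref{rem:rank}). Define
\[
d(n,r)=nr-\frac{r(r-1)}2,\qquad \tau(0)=0,\qquad \tau(r)=\frac{(r-1)(5r-2)}2\quad(r\ge1).
\]
``Generic'' means outside a proper algebraic subset of the space of data $(C^q_k)$; the conditions are listed in Section~\ref{sec:generic}.

\begin{theorem}\label{thm:main}
Assume {\rm(S)}.
\begin{description}
\item[\rm(i)] $\nu\le\sum_{q}d(n_q,r_q)$.
\item[\rm(ii)] Suppose that $2\le m<\sum_q n_q(n_q+1)/2$ and that the data are generic. Then
\[
\nu\ge\sum_{q=1}^{\hat q}d(n_q,\rho_q)\quad\text{for every profile $\rho$ with }\sum_{q=1}^{\hat q}\tau(\rho_q)<m.
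\]
\end{description}
\end{theorem}

Assertion (i) is the factorization of Burer and Monteiro \cite{BM} with triangular factors. In the terms of \cite{KKA}, it is a horizontal connection of truncated copies of the blocks of \eqref{eq:QCQP}. Assertion (ii) is our main result. The two bounds coincide when (ii) applies to $\rho=(r_1,\dots,r_{\hat q})$. For one block we obtain the following.

\begin{corollary}\label{cor:one}
Let $\hat q=1$, $n=n_1$, and $r=r_1$. Assume that {\rm(S)} holds, that $2\le m<n(n+1)/2$, and that the data are generic. Then $\frac25\,d(n,r)\le\nu\le d(n,r)$, and
\[
\nu=nr-\frac{r(r-1)}2\qquad\text{if } m>\tau(r).
\]
\end{corollary}

The threshold $\tau(r)$ does not depend on $n$. For instance, $\nu=2n-1$ if $r=2$ and $m\ge5$, and $\nu=3n-3$ if $r=3$ and $m\ge14$. These cases occur on open sets of data for all large $n$ (Example~\ref{ex:open}).

The next theorem gives an explicit family, in which the number of blocks is unrelated to the number of constraints.

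\begin{theorem}\label{thm:explicit}
Let $r,\hat q\ge1$. The QCQP
\begin{equation}\label{eq:explicit}
\inf\Bigl\{\sum_{q=1}^{\hat q}q^2\|v^q\|^2:\ v^q\in\R^r,\ \sum_{q=1}^{\hat q}v^q(v^q)^T=\Gamma,\ \sum_{q=1}^{\hat q}q\|v^q\|^2=\gamma\Bigr\},
\end{equation}
with right-hand side $(\Gamma,\gamma)\in\Sy^r\times\R$, satisfies {\rm(S)} and has $\nu=\hat q\,r(r+1)/2$.

Consequently, for $2\le m\le n(n+1)/2$, the largest $\nu$ among problems \eqref{eq:QCQP} that satisfy {\rm(S)} and have $n$ variables and $m$ constraints lies between $n\sqrt m/4$ and $n\sqrt{2m}$. It is at least $(\frac12-o(1))\,n\sqrt{2m}$ as $m\to\infty$ with $m/n^2\to0$.
\end{theorem}

The upper bound $n\sqrt{2m}$ is the rank bound of Barvinok \cite{Bar} and Pataki \cite{Pat}. That repeating a block produces exactness is also known from \cite{Beck,WK}. The earlier optimality results we know of concern the number of columns \emph{within} the factorized form. In particular, Waldspurger and Waters \cite{WW} show that about $\sqrt{2m}$ columns are needed to exclude spurious second-order critical points. Levin, Kileel, and Boumal \cite{LKB} study the landscapes of general parametrizations. Our bounds assume neither a factorized form nor any landscape property.

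Lower bounds on the size of semidefinite descriptions \cite{FGPST,Kum,LS} are close in spirit. A realization does give a linear matrix inequality of order $N$ for the dual feasible set. But that set already has one of order $n=\sum_qn_q$, so such bounds cannot give more than $\nu\ge n$. Counting dimensions gives only a bound of order $m$.

The idea that goes beyond both is that a realization must reach every point of every face of the epigraph of $\eta$, not only its extreme rays. This forces the matrix pencil of the realization to lose at least $\rho$ in rank when the corank of $C^q(\lambda)$ rises from $\rho-1$ to $\rho$. A minor of the pencil then vanishes to high order on a determinantal variety, and Bott's theorem bounds its degree from below.

\begin{remark}\label{rem:scope}
A realization has the same $m$ relations and right-hand-side parameters as \eqref{eq:SDPR}, just as the sub-QCQPs in \cite{KKA} share their $m$ constraints. We make no claim about formulations with additional constraints, or about a single right-hand side.
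\end{remark}

Section~\ref{sec:SDPR} fixes notation, proves the upper bound, and defines generic data. Section~\ref{sec:proof} proves the lower bound, and Section~\ref{sec:explicit} proves Theorem~\ref{thm:explicit}. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} states what remains open.

\section{SDPR \eqref{eq:SDPR} and its realizations}\label{sec:SDPR}

We write $C_k$, $C(\lambda)$, and $V$ for the block-diagonal matrices with blocks $C^q_k$, $C^q(\lambda)$, and $V^q$. Put
\[
\cC(V)=(\ip{C_0}{V},\dots,\ip{C_m}{V}),\qquad g(x)=(g_0(x),\dots,g_m(x)).
\]
For $a,b\in\R^{m+1}$, write $a\rel b$ if $a_0\le b_0$ and $a_k\rel_kb_k$ $(1\le k\le m)$. Let $\Lambda^\circ$ be the interior of $\Lambda$. Then
\begin{equation}\label{eq:order}
a\rel b,\ \lambda\in\Lambda^\circ\quad\Longrightarrow\quad\lambda^Ta\le\lambda^Tb,\ \text{ with equality only if }a=b.
\end{equation}
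After a small perturbation, we may assume $\bar\lambda\in\Lambda^\circ$ in (S). By \eqref{eq:order}, the set $\{V\succeq O:\cC(V)\rel b\}$ is compact, and it is uniformly bounded for bounded $b$. Hence \eqref{eq:SDPR} has an optimal solution whenever it is feasible, and $\eta$ is a convex function that never takes the value $-\infty$.

\begin{remark}\label{rem:eligible}
Since $\eta>-\infty$, an eligible QCQP whose SDPR has the value function $\eta$ is a realization. Conversely, take a realization and a feasible solution of its SDPR at $\delta$. This solution is the moment matrix of a finitely supported random vector $\xi$. By Jensen's inequality,
\[
\mathbb E\,g_0(\xi)\ge\mathbb E\,\eta(g_1(\xi),\dots,g_m(\xi))\ge\eta(\mathbb E\,g_1(\xi),\dots,\mathbb E\,g_m(\xi))\ge\eta(\delta).
\]
So the SDPR of a realization is exact at every $\delta$.
\end{remark}

\subsection{The triangular realization}\label{sec:upper}

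\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We first show that \eqref{eq:SDPR}, if feasible, has an optimal solution with $\rank V^q\le r_q$ for all $q$. If $\delta$ lies in the relative interior of the domain of $\eta$, then $\eta$ has a subgradient $-y$ at $\delta$. By conic duality, $\lambda=(1,y)$ is dual feasible and $C(\lambda)V=O$ for every optimal $V$. Hence $\rank V^q\le r_q$.

For any other $\delta$ in the domain, take $\delta'$ in the relative interior. For $0<t\le1$, let $V_t$ be optimal at $(1-t)\delta+t\delta'$. The matrices $V_t$ obey the rank bounds and have objective value at most $(1-t)\eta(\delta)+t\eta(\delta')$, so they are bounded. Any accumulation point as $t\to0$ is optimal at $\delta$ and obeys the rank bounds.

A matrix in $\Sy^{n_q}_+$ of rank at most $r_q$ equals $L^q(L^q)^T$ for an $n_q\times r_q$ matrix $L^q$ with zeros above the diagonal. Such a matrix has $d(n_q,r_q)$ free entries. Substituting $V^q=L^q(L^q)^T$ into \eqref{eq:SDPR} gives the required realization.
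\end{proof}

\subsection{Generic data}\label{sec:generic}

Let $D=\sum_qn_q(n_q+1)/2$, and identify $\CC^D$ with the space of tuples $A=(A^q)$ of complex symmetric matrices of orders $n_q$. For an integer vector $j$ with $0\le j_q\le n_q$, put $c(j)=\sum_qj_q(j_q+1)/2$ and
\[
Z_j=\{[\lambda]\in\PP^m(\CC):\ \dim\ker C^q(\lambda)\ge j_q\text{ for all }q\}.
\]
We use the standard desingularization of rank varieties \cite[Chapter 6]{Wey}. Let $G_j=\prod_q\Gr(j_q,n_q)$ be the variety of tuples of $j_q$-dimensional subspaces $K_q\subset\CC^{n_q}$. Let $\cQ_q$ be the bundle with fiber $\CC^{n_q}/K_q$, of rank $h_q=n_q-j_q$. For $c(j)<D$, define
\[
P_j=\{([A],K)\in\PP^{D-1}\times G_j:\ A^qK_q=0\text{ for all }q\}.
\]
This is the bundle of lines in $\cE=\bigoplus_q\Sym^2\cQ_q^*$. It is smooth and irreducible of dimension $D-1-c(j)$, and its projection to $\PP^{D-1}$ is generically injective. The determinant of the form induced by $A^q$ on $\CC^{n_q}/K_q$ is a section
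\[
s_q\in H^0\bigl(P_j,\ \cO(h_q)\otimes(\det\cQ_q)^{-2}\bigr).
\]
In local coordinates, the $s_q$ are symmetric determinants in disjoint sets of variables. So the divisor of $s_1\cdots s_{\hat q}$ is reduced.

Let $Y_j\subset P_j$ be the subscheme cut out by the linear equations of the subspace $\{C(\lambda):\lambda\in\CC^{m+1}\}$. For $m<D$, we call the data \emph{generic} if the following hold.
\begin{description}
\item[(G1)] $C_0,\dots,C_m$ are linearly independent.
\item[(G2)] Let $\lambda\in\R^{m+1}\setminus\{0\}$, and let the columns of $U^q\in\R^{n_q\times\rho_q}$ be a basis of $\ker C^q(\lambda)$. Then the linear map
\[
\pi:\R^{m+1}\to\textstyle\bigoplus_q\Sy^{\rho_q},\qquad\pi(\mu)=\bigl((U^q)^TC^q(\mu)U^q\bigr)_q,
\]
is onto, even when restricted to $\{\mu:\mu_k=0\text{ whenever }\lambda_k=0\}$.
\item[(G3)] If $c(j)<m$, then $Y_j$ is smooth and irreducible of dimension $m-c(j)$, and $s_1\cdots s_{\hat q}$ defines a reduced divisor on $Y_j$.
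\end{description}
Since $Y_j$ maps onto $Z_j$, (G3) makes $Z_j$ irreducible of dimension at most $m-c(j)$.

These conditions hold outside a proper algebraic subset of the data. This is clear for (G1). Condition (G2) is a nondegeneracy condition of the usual kind (cf.\ \cite{AHO}). It says that, for each support of $\lambda$, the map $\lambda\mapsto C(\lambda)$ is transversal to the manifolds of tuples with fixed ranks. The map $(C_0,\dots,C_m,\lambda)\mapsto C(\lambda)$ is a submersion for $\lambda\ne0$. By parametric transversality, (G2) therefore fails only on a null set, and this set is semialgebraic.

Condition (G3) follows from Bertini's theorems \cite[Part I, \S6]{Jou}, applied to $P_j$ and to the divisor of $s_1\cdots s_{\hat q}$. They state the following. Let $\varphi:X\to\PP^a$ be a morphism from a reduced complex projective scheme of pure dimension, and let $L$ be a general linear subspace of codimension $\ell$. Then $\varphi^{-1}(L)$ is empty or reduced of codimension $\ell$. It is smooth if $X$ is smooth, and it is nonempty and irreducible if $X$ is irreducible and $\dim\varphi(X)>\ell$.

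We use (G2) through Schur complements. Let $\lambda$ be dual feasible, with $U^q$, $\rho$, and $\pi$ as in (G2). Complete $U^q$ to a basis $(U^q,R^q)$ of $\R^{n_q}$. For $\mu$ near $\lambda$, the block $(R^q)^TC^q(\mu)R^q$ is positive definite. Let $\sigma_q(\mu)\in\Sy^{\rho_q}$ be its Schur complement. Then $\sigma_q(\mu)$ has the same corank as $C^q(\mu)$, and it is positive semidefinite exactly when $C^q(\mu)$ is. The map $\sigma=(\sigma_q)$ vanishes at $\lambda$ and has differential $\pi$ there. So $\sigma$ is a submersion at $\lambda$.

\begin{lemma}\label{lem:dense}
Let the data be generic and let $\rho$ be a profile. Let $M_\rho$ be the set of dual feasible $\lambda\in\Lambda^\circ$ with $\dim\ker C^q(\lambda)=\rho_q$ for all $q$. Then $M_\rho\neq\emptyset$. If $c(\rho)<m$, the image of $M_\rho$ is Zariski dense in $Z_\rho$.
\end{lemma}

\begin{proof}
Take a dual feasible $\lambda$ whose coranks are at least $\rho_q$. Give its zero coordinates small nonzero values with the signs allowed in $\Lambda$. By (G2) and the implicit function theorem, the other coordinates can be adjusted so that $\sigma$ takes any prescribed small value. Choose this value with positive semidefinite blocks of coranks $\rho_q$. This gives a point of $M_\rho$.

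Near any of its points, $M_\rho$ is the zero set of the submersion $\sigma$ attached to that point. So it is a real semialgebraic manifold of dimension $m+1-c(\rho)$. The affine cone over $Z_\rho$ contains $M_\rho$ and is irreducible of at most this dimension. Density follows.
\end{proof}

\begin{remark}\label{rem:rank}
For generic data and $\lambda\in M_\rho$, put $V^q=U^q(U^q)^T$ and $\delta_k=\ip{C_k}V$. By \eqref{eq:order}, every optimal $V'$ at $\delta$ satisfies $\cC(V')=\cC(V)$ and $C(\lambda)V'=O$. The adjoint $\pi^*$ is injective, so $V'=V$. Thus every profile is the vector of ranks of the unique optimal solution at some $\delta$. With Section~\ref{sec:upper}, this gives the description of $r_q$ stated in the introduction.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:proof}

Fix a realization \eqref{eq:real} with $N=\nu$ variables.

\subsection{The pencil of a realization}

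The first lemma uses (S) but not genericity.

\begin{lemma}\label{lem:pencil}
After a translation of $x$, we have $g_k(x)=x^TB_kx$ with $B_k\in\Sy^N$ $(0\le k\le m)$. The pencil $B(\lambda)=\sum_k\lambda_kB_k$ satisfies $B(\bar\lambda)\succ O$. For every dual feasible $\lambda\in\Lambda^\circ$, we have $B(\lambda)\succeq O$ and
\begin{equation}\label{eq:face}
g(\ker B(\lambda))=\{\cC(V):\ V\succeq O,\ C(\lambda)V=O\}.
\end{equation}
\end{lemma}

\begin{proof}
Applying \eqref{eq:real} at $\delta=(g_1(x),\dots,g_m(x))$ shows that
\begin{equation}\label{eq:dom1}
\text{for every $x$ there is $V\succeq O$ with }\cC(V)\rel g(x).
\end{equation}
Hence $\lambda^Tg\ge0$ on $\R^N$ for every dual feasible $\lambda$, and in particular for all $\lambda$ near $\bar\lambda$. Since $\eta(0)\le0$, applying \eqref{eq:real} at $\delta=0$ gives $\inf\bar\lambda^Tg=0$. A quadratic function that is bounded below attains its infimum, so we may translate $x$ to get $\bar\lambda^Tg(0)=0$.

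Let $x$ be any zero of $\bar\lambda^Tg$. The linear function $\lambda\mapsto\lambda^Tg(x)$ has a local minimum at $\bar\lambda$, so $g(x)=0$. Then $x$ minimizes $\lambda^Tg$ for all $\lambda$ near $\bar\lambda$, so $\nabla g_k(x)=0$ for all $k$. Taking $x=0$ shows that each $g_k$ is a quadratic form $x^TB_kx$. Taking $x\in\ker B(\bar\lambda)$ shows that $B_kx=0$ for all $k$. A nonzero common kernel could be factored out, contrary to the minimality of $N$. Hence $B(\bar\lambda)\succ O$.

By \eqref{eq:order}, the infimum in \eqref{eq:real} is now attained whenever it is finite. Therefore
\begin{equation}\label{eq:dom2}
\text{for every $V\succeq O$ there is $x$ with }g(x)\rel\cC(V).
\end{equation}
Let $\lambda\in\Lambda^\circ$ be dual feasible. If $x\in\ker B(\lambda)$ and $V$ is as in \eqref{eq:dom1}, then $0\le\ip{C(\lambda)}V\le\lambda^Tg(x)=0$. So $C(\lambda)V=O$, and $\cC(V)=g(x)$ by \eqref{eq:order}. The reverse inclusion follows from \eqref{eq:dom2} in the same way.
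\end{proof}

\subsection{The rank of the pencil on $Z_j$}

\begin{lemma}\label{lem:onto}
Let $r\ge1$, let $W$ be a finite-dimensional real vector space, and let $z:W\to\Sy^r$ be a homogeneous quadratic map with $z(W)=\Sy^r_+$. Then, for some $v\in\R^r$, the quadratic form $f_v(x)=v^Tz(x)v$ has rank at least $r$.
\end{lemma}

\begin{proof}
Let $w=\dim W$ and $\kappa=\max_v\rank f_v$. The set $\Omega$ of nonzero $v$ with $\rank f_v=\kappa$ is nonempty and open. Both $f_v$ and $z(x)$ are positive semidefinite, so $x\in\ker f_v$ if and only if $z(x)v=0$. Hence
\[
\{(v,x)\in\Omega\times W:\ z(x)v=0\}
\]
is a vector bundle over $\Omega$, and a semialgebraic manifold of dimension $r+w-\kappa$. The subset where $\rank z(x)=r-1$ is open, and it is nonempty because $z(W)=\Sy^r_+$. On this subset, $x$ determines $v$ up to a scalar. Its projection to $W$ therefore has dimension $r+w-\kappa-1$.

This projection lies in the zero set of $\det z$. That polynomial is nonzero, because $z$ takes the value $I$. Thus $r+w-\kappa-1\le w-1$, that is, $\kappa\ge r$.
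\end{proof}

For the rest of this section, the data are generic. For $c(j)<m$, let $b(j)$ be the maximum rank of $B(\lambda)$ on $Z_j$. Let $e_q$ be the $q$th unit vector.

\begin{lemma}\label{lem:drop}
If $\rho$ is a profile with $c(\rho)<m$ and $\rho_q\ge1$, then $b(\rho-e_q)\ge b(\rho)+\rho_q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dense}, there is $\lambda\in M_\rho$ with $\rank B(\lambda)=b(\rho)$. Let $W=\ker B(\lambda)$, and let $\pi$ and $\sigma$ be the maps attached to $\lambda$. The right side of \eqref{eq:face} is $\pi^*(\bigoplus_p\Sy^{\rho_p}_+)$, and $\pi^*$ is injective. So $g=\pi^*\circ z$ on $W$, for a homogeneous quadratic map $z=(z_p)$ with image $\bigoplus_p\Sy^{\rho_p}_+$. In other words,
\begin{equation}\label{eq:restrict}
x^TB(\mu)x=\ip{\pi(\mu)}{z(x)}\qquad(x\in W,\ \mu\in\R^{m+1}).
\end{equation}
Apply Lemma~\ref{lem:onto} to $z_q$ to obtain $v\in\R^{\rho_q}$. Since $\sigma$ is a submersion, there is a smooth curve $\lambda(t)=\lambda+t\mu+O(t^2)$ with
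\[
\sigma_q(\lambda(t))=t\,vv^T,\qquad\sigma_p(\lambda(t))=O\quad(p\ne q).
\]
Then $[\lambda(t)]\in Z_{\rho-e_q}$. Also, $\pi(\mu)$ equals $vv^T$ in block $q$ and is zero elsewhere. By \eqref{eq:restrict}, the restriction $B(\mu)|_W$ is the form $v^Tz_q(x)v$, which has rank at least $\rho_q$.

The form $B(\lambda)$ is positive definite on $W^\perp$. The Schur complement of this block in $B(\lambda(t))$ is $t\,B(\mu)|_W+O(t^2)$, which has rank at least $\rho_q$ for small $t\ne0$. Hence $\rank B(\lambda(t))\ge b(\rho)+\rho_q$.
\end{proof}

\subsection{A degree bound}

The next proof is a computation of the type used for syzygies and local cohomology of determinantal varieties \cite{RW,Wey}. We need the following case of Bott's theorem \cite[Corollary 4.1.9]{Wey}. Let $\cQ$ be the quotient bundle on $\Gr(j,n)$, of rank $h=n-j$, and let $S_\alpha\cQ$ be its Schur functor for integers $\alpha_1\ge\dots\ge\alpha_h$. Consider the sequence
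\begin{equation}\label{eq:bott}
(\alpha_1+n-1,\ \dots,\ \alpha_h+n-h,\ j-1,\ \dots,\ 1,\ 0).
\end{equation}
If it has a repeated entry, all cohomology of $S_\alpha\cQ$ vanishes. Otherwise the cohomology lies in one degree, equal to the number of pairs of entries that appear in increasing order. This number is $j\cdot\#\{i:\alpha_i+n-i<0\}$.

Given a profile $\rho$, put $j_q=\max\{\rho_q-1,0\}$. Then
\begin{equation}\label{eq:tau}
\sum_q\tau(\rho_q)=c(j)+\sum_qj_q(2\rho_q-1).
\end{equation}

\begin{lemma}\label{lem:degree}
Let $\rho$ and $j$ be as above, with $\sum_q\tau(\rho_q)<m$. Let $F$ be a homogeneous polynomial in $\lambda$ that does not vanish identically on $Z_j$. Suppose that, for every $q$, $F$ has multiplicity at least $\rho_q$ at each point of $Z_{j+e_q}$. Then
\[
\deg F\ge\sum_q\rho_q(n_q-j_q).
\]
\end{lemma}

\begin{proof}
The pullback of $F$ to $Y_j$ is nonzero. The zero set of $s_q$ on $Y_j$ maps into $Z_{j+e_q}$, so the pullback vanishes to order at least $\rho_q$ along each of its components. By (G3), $F/\prod_qs_q^{\rho_q}$ is a nonzero regular section on $Y_j$ of $\cL(a)=\cL\otimes\cO(a)$, where
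\[
\cL=\bigotimes_q(\det\cQ_q)^{2\rho_q},\qquad a=\deg F-\sum_q\rho_qh_q.
\]
We assume $a<0$ and show that $H^0(Y_j,\cL(a))=0$, which is a contradiction.

By (G1) and (G3), $Y_j$ is a complete intersection in $P_j$ of $\ell=D-1-m$ sections of $\cO(1)$. Its Koszul complex resolves $\cL(a)|_{Y_j}$, and the $i$th term is a direct sum of copies of $\cL(a-i)$ for $0\le i\le\ell$. It therefore suffices to prove that
\begin{equation}\label{eq:vanish}
H^i(P_j,\cL(-u))=0\qquad(0\le i\le\ell,\ u\ge1).
\end{equation}

Let $t=\rank\cE$. By the projective bundle formula \cite[Exercise III.8.4]{Har}, all these groups vanish if $1\le u<t$. For $u\ge t$, the same formula gives
\[
H^i(P_j,\cL(-u))=H^{i-t+1}\bigl(G_j,\ \cL\otimes\det\cE\otimes\Sym^{u-t}\cE\bigr).
\]
We have $\det\cE=\bigotimes_q(\det\cQ_q)^{-h_q-1}$, and $\Sym^{u-t}\cE$ is a polynomial functor of the duals $\cQ_q^*$. So the bundle on the right is a direct sum of bundles $\bigotimes_qS_{\alpha^q}\cQ_q$ with
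\[
\alpha^q_p\le2\rho_q-h_q-1\qquad(1\le p\le h_q).
\]
Consider a summand with nonzero cohomology, and an index $q$ with $j_q\ge1$. The sequence \eqref{eq:bott} has no repetition, so each $\alpha^q_p+n_q-p$ is negative or at least $j_q$. The second case forces $p\le\alpha^q_p+h_q\le2\rho_q-1$. Thus the cohomology of the $q$th factor lies in degree at least $j_q(h_q-2\rho_q+1)$. This bound is trivial when $j_q=0$.

By the K\"unneth formula and \eqref{eq:tau}, $H^i(P_j,\cL(-u))\ne0$ implies
\[
i\ \ge\ t-1+\sum_qj_qh_q-\sum_qj_q(2\rho_q-1)\ =\ D-1-\sum_q\tau(\rho_q)\ >\ \ell.
\]
Here we used $t-1+\sum_qj_qh_q=\dim P_j=D-1-c(j)$. This proves \eqref{eq:vanish}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\rho\ne0$ be a profile with $\sum_q\tau(\rho_q)<m$, and let $j_q=\max\{\rho_q-1,0\}$. Every nonnegative integer vector below a profile is a profile. In particular, $j+e_q$ is a profile whenever $\rho_q\ge1$.

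For such $q$ we have $c(j+e_q)=c(j)+\rho_q<m$. Indeed, if all $\rho_p\le1$, this number is $1$ and $m\ge2$. Otherwise $\sum_pj_p(2\rho_p-1)\ge\max_p\rho_p$, and \eqref{eq:tau} applies. Lemma~\ref{lem:drop} now gives
\[
b(j+e_q)\le b(j)-\rho_q\qquad\text{whenever }\rho_q\ge1.
\]

Choose a square submatrix of $B(\lambda)$ of order $b(j)$ whose determinant $F$ does not vanish identically on $Z_j$. At each point of $Z_{j+e_q}$, this submatrix has corank at least $\rho_q$, so $F$ has multiplicity at least $\rho_q$. By Lemma~\ref{lem:degree},
\[
b(j)=\deg F\ge\sum_q\rho_q(n_q-\rho_q+1).
\]
Next, lower the entries of $j$ to zero one unit at a time, applying Lemma~\ref{lem:drop} at each step. This gives $b(0)\ge b(j)+\sum_q\rho_q(\rho_q-1)/2$. Therefore
\[
N\ge b(0)\ge\sum_q\Bigl(\rho_q(n_q-\rho_q+1)+\frac{\rho_q(\rho_q-1)}2\Bigr)=\sum_qd(n_q,\rho_q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
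The upper bound, and equality for $m>\tau(r)$, follow from Theorem~\ref{thm:main} with $\rho=r$. For the remaining bound we may assume $r\ge1$. At a dual feasible $\lambda$ of corank $r$, the map $\pi$ is onto $\Sy^r$ and $\pi(\lambda)=0$. So $r(r+1)/2\le m$. The profile $\rho=\lceil2r/5\rceil$ satisfies $5\rho\le2r+4$, and hence
\[
\tau(\rho)\le\frac{(2r-1)(r+1)}5<\frac{r(r+1)}2\le m.
\]
Since $d(n,\rho)/\rho$ decreases in $\rho$, we obtain $\nu\ge d(n,\rho)\ge\frac\rho r\,d(n,r)\ge\frac25\,d(n,r)$.
\end{proof}

\section{Separable QCQPs with an unlimited number of blocks}\label{sec:explicit}

For QCQP \eqref{eq:explicit}, Lemma~\ref{lem:pencil} and a count of roots replace the degree bound.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Put $s=r(r+1)/2$. Triangular factors of order $r$ give $\nu\le\hat qs$.

For the lower bound, let $\lambda(\alpha,\beta)$ assign the multiplier $1$ to the objective, $\alpha I$ to the matrix constraint, and $-2\beta$ to the last constraint. All constraints are equalities, so $\lambda(\alpha,\beta)\in\Lambda^\circ$. We have
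\[
C^q(\lambda(\alpha,\beta))=(\alpha-2q\beta+q^2)\,I.
\]
Thus (S) holds with $\bar\lambda=\lambda(1,0)$. Let $B$ be the pencil of a smallest realization, as in Lemma~\ref{lem:pencil}.

Fix $q$ and consider the line $\alpha=2q\beta-q^2$. On it, the $p$th block equals $(p-q)(p+q-2\beta)I$. For $|\beta-q|<1/2$, block $q$ is zero and all other blocks are positive definite. The right side of \eqref{eq:face} then has dimension $s$, because the matrix constraint records $V^q$. A polynomial map does not increase dimension, so $\dim\ker B\ge s$ on this segment. This condition is the vanishing of certain minors, so it holds on the whole line. In particular, it holds at $(\alpha,\beta)=(-q^2,0)$.

The polynomial $\alpha\mapsto\det B(\lambda(\alpha,0))$ has degree at most $\nu$ and is nonzero at $\alpha=1$. It has a root of multiplicity at least $s$ at each of $-1,-4,\dots,-\hat q^2$. Hence $\nu\ge\hat qs$.

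Now let $2\le m\le n(n+1)/2$. Take the largest $r$ with $r(r+1)/2<m$, so that $1\le r<n$, and put $\hat q=\lfloor n/r\rfloor$. We enlarge \eqref{eq:explicit} to $n$ variables and $m$ constraints. Each added variable occurs only through its square in the objective, which leaves $\eta$ unchanged. Each added constraint is $0=\delta_k$, which forces $g_k\equiv0$ in every realization. Neither step changes $\nu$ or destroys (S), so
\[
\nu=\lfloor n/r\rfloor\,r(r+1)/2.
\]
We have $\lfloor n/r\rfloor r\ge\max\{n/2,\,n-r\}$, $r<\sqrt{2m}$, and $(r+1)(r+2)\ge2m$. The last inequality gives $r+1\ge\max\{\sqrt m,\sqrt{2m}-1\}$. Both stated lower bounds follow.

Finally, a solvable SDP with $m$ constraints has an optimal solution in which every block has rank less than $\sqrt{2m}$ \cite{Bar,Pat}. Factoring the blocks gives $\nu\le n\sqrt{2m}$ for every problem satisfying (S).
\end{proof}

\section{Examples}\label{sec:examples}

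The first example shows that the equality case of Corollary~\ref{cor:one} occurs with $m$ fixed and $n$ arbitrarily large. The second shows that genericity cannot be dropped.

\begin{example}\label{ex:open}
Let $n>r\ge2$ and $\tau(r)<m<d(n,r)$, and let all constraints be equalities. We use a space of matrices of the kind that appears in work on eigenvalue multiplicities (cf.\ \cite{FL}). Choose a subspace $\mathcal T\subset\R^{(n-r)\times r}$ of dimension $m+1-r(r+1)/2$, which lies between $1$ and $r(n-r)$. The matrices
\[
A(X,T)=\begin{pmatrix}X&T^T\\T&(\tr X)\,I_{n-r}\end{pmatrix}\qquad(X\in\Sy^r,\ T\in\mathcal T)
\]
form a space of dimension $m+1$. Fix $T_0\in\mathcal T$ with $\tr T_0^TT_0=1$. Take a basis $C_0,\dots,C_m$ of this space with $C_0=A(T_0^TT_0,T_0)$ and $C_1=A(I,O)$.

The matrix $C_0$ is positive semidefinite with kernel $\{(u,-T_0u):u\in\R^r\}$. Since $C_0+C_1\succ O$, (S) holds. A nonzero positive semidefinite $A(X,T)$ has $\tr X>0$, so its corank is at most $r$. Hence $r_1=r$.

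Both (S) and $r_1=r$ persist for all nearby data. For (S) this is clear, and $r_1\le r$ persists by compactness of the unit sphere of multipliers. The restriction of $A(X,O)$ to $\ker C_0$ is $X+(\tr X)T_0^TT_0$, which ranges over all of $\Sy^r$. So $\sigma$ is a submersion at $(1,0,\dots,0)$, and its zero persists by the implicit function theorem. This gives $r_1\ge r$.

By Corollary~\ref{cor:one}, almost all data near this point have $\nu=d(n,r)$. For such data, suppose that a sub-QCQP is connected horizontally to \eqref{eq:QCQP} so that the relaxation gap closes at every right-hand side and $\eta$ is unchanged. Then this sub-QCQP has at least
\[
d(n,r)-n=(n-1)+(n-2)+\dots+(n-r+1)
\]
variables. The last $r-1$ columns of the triangular factor attain this number.
\end{example}

\begin{example}\label{ex:nongeneric}
Take \eqref{eq:explicit} with $r=2$ and $\hat q\ge2$, and append the constraint $0=\delta_5$. Regard the result as a problem with one block of order $n=2\hat q$ and $m=5$ constraints. The proof of Theorem~\ref{thm:explicit} shows that $\rho=2$ is a profile, and $\tau(2)=4<m<n(n+1)/2$. So every hypothesis of Theorem~\ref{thm:main}(ii) holds except genericity. However,
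\[
\nu=3n/2<2n-1=d(n,2).
\]
The saving comes from the block structure, which the one-block description hides.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

Under (S), a horizontal connection of truncated copies of the blocks turns any separable homogeneous QCQP into an eligible one with the same SDP value function. In the equality case of Corollary~\ref{cor:one}, no QCQP with the same $m$ relations does this with fewer variables. New eligible classes added to (a)--(c) therefore cannot shorten the construction for those data. By Theorem~\ref{thm:explicit}, they can improve its worst case by at most a factor $2+o(1)$ when $m\to\infty$ and $m/n^2\to0$.

Three questions remain open. For generic one-block data with $r(r+1)/2\le m\le\tau(r)$, we have determined $\nu$ only up to a constant factor. The constant in the worst case is located only between $1/2$ and $1$, relative to $n\sqrt{2m}$. Finally, Lemma~\ref{lem:pencil} relies on the realization having no constraints of its own, and we do not know how many variables such constraints can save.

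\end{document}
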